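# SPURIOUS EFFECTS FROM EXTERNAL SUMMARIES: A SHARP SHIFT THRESHOLD FOR CRESSIE–READ DATA INTEGRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cressie–Read data integration, which includes constrained maximum likelihood, fits a regression to internal data subject to a summary from an external study with fewer covariates. We ask whether it can give an effect to an internal-only covariate that has no effect in either population. It can, and we locate the threshold. For canonical generalized linear models and every divergence index $k$, we define an explicit shift index $s_k$. If $s_k<1$, the fitted effect of every null covariate vanishes at the root-$n$ rate. If $s_k>1$, then under a mild side condition some null covariate keeps a nonzero fitted effect, and its likelihood ratio test rejects with probability tending to one. In linear regression, arbitrarily small shifts cause this failure for every $k>-2$, including empirical likelihood and exponential tilting. For $k\le-2$ the tolerated shift is exactly $\sqrt{2/|k|}$ residual standard deviations. In logistic regression, empirical likelihood is the most tolerant index, and it fails once a linearized fitted probability leaves $[0,1]$. Exactly two pairs of outcome family and divergence attain a universal curvature bound on the threshold: Gaussian with $\chi^2$, and Bernoulli with empirical likelihood.

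## 1 INTRODUCTION

A small internal study often exists because it measures something that large cohorts do not, such as a new biomarker or a rare variant. The first question about such a covariate is whether it matters at all. An external regression that omits the covariate appears to have no bearing on this question. One might therefore expect a shifted external summary to bias the shared coefficients and leave a pure-noise covariate alone.

We show that this expectation fails for the distributionally robust optimization (DRO) estimators of *Adaptive Robust Integration of Internal Data with External Summaries under Distributional Shift* (Anonymous; henceforth ARI). These estimators reweight the internal sample until the full model reproduces the summary. Reweighting can correlate a noise covariate with the shared ones. If that covariate also receives a coefficient, the disagreement between the studies is explained as omitted-variable bias. Beyond a certain shift, inventing this confounder costs less than accepting the summary.

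**Related work.** Qin (2000), Chatterjee et al. (2016) and Han and Lawless (2019) developed the empirical likelihood (EL) version of the estimator. Without shift, a reduced-model summary gives no efficiency gain for internal-only coefficients (Hu et al., 2022, Proposition 2). Shift has been handled by shrinkage (Estes et al., 2018), penalization (Zhai and Han, 2022) and density ratio models (Huang et al., 2026). ARI derives asymptotic normality under shift, assuming a unique pseudo-true value and an invertible dual curvature matrix. Null covariates can fall outside that theory: below our threshold the curvature matrix is zero, and above it the estimator may have no deterministic limit.

The closest phenomenon we know is the spurious significance of useless factors in misspecified asset-pricing models (Kan and Zhang, 1999; Gospodinov et al., 2017). Kleibergen and Zhan (2021) relate it to misspecification exceeding identification strength. There the useless factor's coefficient is unidentified, whereas here it is strongly identified by a correct likelihood. Schennach (2007) and Ghosh and Chaudhuri (2019) show that misspecified EL degenerates and puts large weight on extreme observations. We borrow that mechanism in Theorem 2(c). To our knowledge, no earlier work determines when data integration creates an effect.

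**Our approach.** We compare every fit with the one that copies the summary and ignores the new covariate. With the right Lagrange multiplier, this comparison reduces to a scalar inequality at each value of the shared covariates. If the inequality holds with slack, it controls the nonconvex objective globally. If it fails, a rare covariate can exploit the failure.

Our main contributions are:

- We prove a sharp threshold for spurious effects, for all canonical models and all Cressie–Read indices.
- We evaluate it in linear, logistic and Poisson regression, and classify the pairs of model and index that attain the curvature bound.
- We derive the limit law below the threshold, and solve one case below, at and above it.

## 2 METHODS

**Problem setup.** We observe $n$ i.i.d. copies of $(Y,X,Z)$, with shared covariates $X\in\mathbb R^q$ and internal-only covariates $Z\in\mathbb R^r$. Write $W=(X,Z)$, $\beta=(\alpha,\gamma)$, and $P_n$ for the sample mean. The generalized linear model (GLM) has density proportional to $\exp\{y\eta-b(\eta)\}$ with $\eta=W^\top\beta$. Its mean function is $\mu=b'$. Dispersion is known, and the linear model has unit variance.

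**Assumption 1.** *The cumulant function $b$ is finite on $\mathbb R$, with $b''>0$. The vector $X$ is bounded, contains an intercept, and has $\mathbb EXX^\top\succ0$. The vector $Z$ is a* null covariate*, meaning that:*

- *the true coefficient is $\beta^\star=(\alpha^\star,0)$;*
- *$\mathbb E(Z\mid X)=0$, and $\mathbb EZZ^\top$ is finite and positive definite;*
- *at least one of $Z$ and $\mu'$ is bounded.*

This assumption is in force throughout. If $\mathbb E(Z\mid X)=\Pi X$, one can replace $Z$ by $Z-\Pi X$ without changing the estimate of $\gamma$.

**Distributional shift.** The external population follows the same GLM with coefficient $\beta^0=(\theta,0)$ and reports $\theta$. Thus $Z$ has no effect in either population, and the shift is $\theta-\alpha^\star$.

### 2.1 THE THRESHOLD FOR SPURIOUS EFFECTS

#### 2.1.1 FORMULATION

Let $\phi(w)=\{w^{-k}-1+k(w-1)\}/\{k(k+1)\}$, extended by limits to $w=0$ and to $k\in\{0,-1\}$. The indices $k=0,-1,-2$ give EL, exponential tilting and the $\chi^2$ (GMM) penalty. Put
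$$t=X^\top\theta,\qquad d_\beta=W^\top(\beta-\beta^0),\qquad m(t,d)=\mu(t+d)-\mu(t).$$
Up to a factor of two and an additive constant, the objective in Eq. 1 of ARI is $Q_n=L_n+D_n$, where
$$L_n(\beta)=P_n\{b(t+d_\beta)-b(t)-Yd_\beta\},$$
$$D_n(\beta)=\min\big\{P_n\phi(w):\ w_i\ge0,\ P_nw=1,\ P_n[wX\,m(t,d_\beta)]=0\big\}.$$
Here $\min\emptyset=\infty$. Note that $Q_n(\beta^0)=0$. The DRO estimator $\hat\beta=(\hat\alpha,\hat\gamma)$ is any measurable global minimizer of $Q_n$, and $\hat\beta_I=(\hat\alpha_I,\hat\gamma_I)$ is the internal MLE. The likelihood ratio statistic for $\gamma=0$ is
$$\mathrm{LR}_n=2n\Big\{\min_\alpha Q_n(\alpha,0)-Q_n(\hat\beta)\Big\}.$$

We say that $Z$ receives a **spurious effect** if, almost surely,
$$\liminf_n \mathrm{LR}_n/n>0\qquad\text{and}\qquad\liminf_n\max_{i\le n}|Z_i^\top\hat\gamma|>0 .$$
For bounded $Z$, the second condition says that $\hat\gamma$ stays away from zero.

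To measure the shift, take one population Newton step from $\theta$:
$$J=\mathbb E[\mu'(t)XX^\top],\quad \lambda=J^{-1}\mathbb E[X\{Y-\mu(t)\}],\quad a=X^\top\lambda,\quad \tilde\mu=\mu(t)+a\mu'(t).$$
We call $\tilde\mu$ the *linearized fitted mean*. Regarding $t$ and $a$ also as real arguments, let $B(t,d)=b(t+d)-b(t)-\mu(t)d$ and
$$\Gamma(d,w)=B(t,d)-a\mu'(t)d+\phi(w)+wa\,m(t,d),\qquad g(t,a,d)=\inf_{w>0}\Gamma(d,w). \tag{1}$$
The **safe set** and the **shift index** are
$$\mathcal A_k(t)=\{a:\ g(t,a,d)\ge0\text{ for all }d\in\mathbb R\},\qquad s_k=\inf\{s>0:\ a/s\in\mathcal A_k(t)\text{ a.s.}\}.$$
The function $g$ is upper semicontinuous and concave in $a$, and $g(t,0,d)=B(t,d)\ge0$. Hence $\mathcal A_k(t)$ is a closed interval containing $0$. The index $s_k\in[0,\infty]$ does not depend on $Z$.

For $k<0$ the estimator has one further option: it can give zero weight to every observation off a hyperplane. The next condition makes this more costly than copying the summary. Let $K=-\mathbb EL_n(\beta^\star)$ be the mean Kullback–Leibler divergence between the two outcome models, and let $\pi=\sup_{v\neq0}\mathbb P(v^\top X=0)<1$.

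**Assumption 2.** *Either $q=1$, or $k\ge0$, or $K<(1-\pi^{k+1})/\{|k|(k+1)\}$, where the bound is read as $-\log\pi$ at $k=-1$.*

This holds at every shift for EL, and at every shift when $k\le-1$ and $\pi=0$. For any $k$, it holds at all sufficiently small shifts.

#### 2.1.2 MAIN RESULTS

**Theorem 1** (Sharp threshold). *Let $k\in\mathbb R$.*

*(i) If $s_k<1$, then for every null covariate $\hat\beta=\beta^0+O_p(n^{-1/2})$ and $\mathrm{LR}_n=O_p(1)$.*

*(ii) If $s_k>1$ and Assumption 2 holds, then some bounded scalar null covariate receives a spurious effect.*

The covariate in (ii) is a centered rare indicator within a subgroup defined by $X$. The next theorem shows when noise independent of $X$ is enough. Define
$$h(t,a)=\mu'(t)+a\mu''(t)-a^2\mu'(t)^2,\qquad M=\mathbb E[h(t,a)ZZ^\top].$$

**Theorem 2** (Affected covariates). *Under Assumption 2, each of the following null covariates receives a spurious effect:*

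*(a) any bounded $Z$ for which $M$ has a negative eigenvalue, whatever the value of $k$;*

*(b) $Z=\xi-\varepsilon$, with $\xi\sim\mathrm{Bernoulli}(\varepsilon)$ independent of $X$ and $\varepsilon$ sufficiently small, provided that $\mathbb Eg(t,a,d_0)<0$ for some $d_0$;*

*(c) any unbounded scalar $Z$ independent of $X$, provided that $k>-1$ and $\mathbb P\{1+(k+1)a\,m(t,d_0)<0\}>0$ for some $d_0$.*

For Gaussian noise, (c) gives $\liminf\sqrt{\log n}\,|\hat\gamma|>0$. Below the threshold, the estimator copies the summary at rate $1/n$ even though the summary is wrong.

**Theorem 3** (Limit law below the threshold). *Let $s_k<1$ and let $Z$ be bounded. Put $S_n=P_n[Z(Y-\tilde\mu)]$ and $\Omega=\mathbb E[(Y-\tilde\mu)^2ZZ^\top]$. Then $M\succ0$, $\sqrt nS_n\xrightarrow{d}\mathcal N(0,\Omega)$, and*
$$\hat\alpha=\theta+O_p(n^{-1}),\qquad \hat\gamma=M^{-1}S_n+o_p(n^{-1/2}),\qquad \mathrm{LR}_n=nS_n^\top M^{-1}S_n+o_p(1).$$

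*Remark* 1. In the linear model with $Z$ independent of $X$, put $\rho^2=\mathbb E\{X^\top(\alpha^\star-\theta)\}^2$. Then $M=(1-\rho^2)\Omega$, so
$$\hat\gamma=\frac{\hat\gamma_I}{1-\rho^2}+o_p(n^{-1/2}),\qquad \mathrm{LR}_n\xrightarrow{d}\frac{\chi^2_r}{1-\rho^2}.$$
Integration therefore amplifies the noise in the internal estimate before the threshold is reached.

### 2.2 CHOICE OF DIVERGENCE

The limit law in Theorem 3 does not depend on $k$, but the threshold does. There is an upper bound common to all $k$, and we can say exactly when it is attained.

**Theorem 4** (Attaining the curvature bound). *For every GLM and every $k$,*
$$\mathcal A_k(t)\subseteq\{a:h(t,a)\ge0\}.$$
*Equality holds for all $t$ if and only if either the family is Gaussian and $k=-2$, or the family is supported on two points and $k=0$.*

**Corollary 1** (Standard models). *The shift index is as in Table 1, where $p=\mu(t)$. The proviso of Theorem 2(b) holds in rows 2 and 5, and in row 3 if $s_0>1$. The proviso of Theorem 2(c) holds in row 2 if $k>-1$, and in row 3 if $s_0>1$.*

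Table 1: The shift index in standard models.

| Row | Model | Index | $s_k$ |
|---|---|---|---|
| 1 | Linear | $k\le-2$ | $\sqrt{\lvert k\rvert/2}\ \operatorname{ess\,sup}\lvert X^\top(\alpha^\star-\theta)\rvert$ |
| 2 | Linear, $\theta\ne\alpha^\star$ | $k>-2$ | $\infty$ |
| 3 | Logistic | $k=0$ | $\operatorname{ess\,sup}\max\{ap,\,-a(1-p)\}$ |
| 4 | Logistic | any $k$ | at least $s_0$; tends to $0$ as $\theta\to\alpha^\star$ |
| 5 | Poisson, $\mathbb P(a<0)>0$ | any $k$ | $\infty$ |

In row 3, $s_0>1$ exactly when $\mathbb P(\tilde\mu\notin[0,1])>0$. Row 5 applies whenever the external model overpredicts the mean count, because $\mathbb E[ae^t]=\mathbb EY-\mathbb Ee^t$.

*Remark* 2. ARI's empirical Bayes step removes the spurious effect under a fixed shift. Let $Z$ be bounded, let $\theta\neq\alpha^\star$, and let Assumption 2 hold. Lemma A2 below gives $|\hat\beta-\beta^0|\le C|\hat\gamma|\le C|\hat\beta-\beta^\star|$, so $\delta=\hat\beta-\hat\beta_I$ stays away from zero. The estimated covariance $\hat\Sigma_I$ of $\hat\beta_I$ has order $1/n$. Hence the EB-DRO estimator $\hat\beta_I+\delta/(1+\delta^\top\hat\Sigma_I^{-1}\delta)$ equals $\hat\beta_I+O_p(n^{-1})$.

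## 3 WORKED EXAMPLES

The examples in this section are exact calculations for the linear model.

### 3.1 THE SIZE OF THE SPURIOUS EFFECT

**Proposition 1.** *For every $k$ and every sample with $P_nWW^\top\succ0$,*
$$(\hat\beta-\beta^0)^\top(P_nWW^\top)(\hat\beta-\hat\beta_I)=0.$$
*Consequently, almost surely,*
$$\hat\gamma^\top\mathbb E(ZZ^\top)\hat\gamma=(\hat\alpha-\theta)^\top\mathbb E(XX^\top)(\alpha^\star-\hat\alpha)+o(1).$$

If $\hat\alpha$ moves a fraction $f$ of the way from $\theta$ to $\alpha^\star$, the fitted noise term has variance $f(1-f)\rho^2$ in the limit. Any such compromise between the studies requires a spurious effect.

### 3.2 PASSAGE THROUGH THE THRESHOLD

Suppose the external study reports only a mean, so that $X=1$. For $k=-2$, the shift index is $\rho=|\alpha^\star-\theta|$.

**Proposition 2.** *In this setting let $\mathbb EZZ^\top=I_r$, $|Z|\le R$ and $(\rho-1)R^2<1$. With $N\sim\mathcal N(0,I_r)$,*
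$$\begin{aligned}
\sqrt n\,\hat\gamma&\xrightarrow{d}N/(1-\rho^2)&&\text{if }\rho<1,\\
n^{1/6}\hat\gamma&\xrightarrow{d}(|N|/2)^{1/3}\,N/|N|&&\text{if }\rho=1,\\
\hat\gamma&\xrightarrow{d}\sqrt{\rho-1}\;N/|N|&&\text{if }\rho>1.
\end{aligned}$$

Above the threshold, the effect has a deterministic size and a uniformly random direction. Independent replications would all find a significant effect, in unrelated directions. The middle case shows that Theorem 1(i) cannot be extended to $s_k=1$.

### 3.3 A RARE VARIANT

Keep $X=1$, use EL, and let $Z$ be the centered indicator of a variant with frequency $0.01$. Reweighting the carriers to frequency $0.08$ costs $0.99\log(99/92)-0.01\log8<0.05181$. With these weights, the best coefficient satisfying the population constraint has $\mathbb EL_n=-49\rho^2/296$. By Lemmas A2 and A3, the variant receives a spurious effect once the two means differ by $0.56$ standard deviations.

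## 4 DISCUSSION

A shifted summary can create an association for a covariate that the external study never measured. The divergence index determines when this happens, although all indices agree to first order without shift. The most tolerant choice is $\chi^2$ for Gaussian outcomes and EL for binary outcomes. For counts, no index protects against overprediction. Since a correct summary gives no efficiency gain for internal-only coefficients, these results support testing them with the internal likelihood alone.

**Future directions.** The boundary $s_k=1$ is settled here only in Proposition 2. Our results concern global minimizers, and a Newton solver may stop at a different local minimum. Unbounded shared covariates, estimated dispersion and a growing number of null covariates also remain to be treated.

## APPENDIX A  PRELIMINARY LEMMAS

"Eventually" means almost surely for all large $n$. The positive constants $c,C$ may change from line to line. We write $v=\beta-\beta^0=(v_1,\gamma)$.

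Finite convex functions on $\mathbb R^j$ that converge pointwise on a dense set to a finite limit converge locally uniformly (Rockafellar, 1970, Theorem 10.8). If the limit has a unique minimizer, their minimizers therefore converge to it.

The function $L=\mathbb EL_n$ is finite and strictly convex, with minimum $L(\beta^\star)=-K$. So $\min L_n\to-K$ almost surely, and eventually $\{Q_n\le0\}\subseteq\{L_n\le0\}$ lies in a fixed ball $\mathcal C$. Since $Q_n$ is lower semicontinuous, both minima in $\mathrm{LR}_n$ are eventually attained.

Let $\chi(y)=\inf_{w>0}\{\phi(w)+wy\}$. Near zero, the minimizer is $\chi'(y)=\{1+(k+1)y\}^{-1/(k+1)}$, read as $e^{-y}$ when $k=-1$. Thus
$$\chi(0)=0,\quad\chi'(0)=1,\quad\chi''(0)=-1,\quad\chi'''(0)=k+2 .$$
Since $g=B-a\mu'd+\chi(am)$, Taylor expansion gives, uniformly for bounded $(t,a)$ as $d\to0$,
$$g(t,a,d)=\tfrac12hd^2+O(|d|^3),\qquad \Gamma\big(d,\,1-a\mu'(t)d\big)=\tfrac12hd^2+O(|d|^3). \tag{2}$$
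Moreover, $\Gamma$ and its gradient vanish at $(d,w)=(0,1)$.

**Lemma A1** (Lagrangian identity). *Let $T_n=P_n[W(Y-\tilde\mu)]$. Then $\mathbb ET_n=0$ and $T_n=O_p(n^{-1/2})$. For weights $w$ feasible at $\beta$,*
$$L_n(\beta)+P_n\phi(w)=P_n\Gamma(d_\beta,w)-T_n^\top v. \tag{3}$$
*Hence $Q_n(\beta)\ge P_ng(t,a,d_\beta)-T_n^\top v$ for every $\beta$.*

*Proof.* The $X$-block of $\mathbb ET_n$ vanishes by the definition of $\lambda$. The $Z$-block vanishes because $\mathbb E(Y-\tilde\mu\mid X,Z)$ depends only on $X$ and $\mathbb E(Z\mid X)=0$. The summands have finite variance. To obtain (3), add $P_n[wa\,m]=\lambda^\top P_n[wXm]=0$ to its left side. The final bound also covers zero weights, because $\phi(0)=\lim_{w\downarrow0}\phi(w)$. $\square$

**Lemma A2** (Leaving the summary requires an effect). *Under Assumption 2, eventually every $\beta$ with $Q_n(\beta)\le0$ satisfies $|v|\le C\max_i|Z_i^\top\gamma|$. If in addition $\limsup_n\min Q_n<0$ almost surely, then $Z$ receives a spurious effect.*

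*Proof.* Let $w$ be the optimal weights at such a $\beta$. Then $P_n\phi(w)\le-\min L_n=K+o(1)$. We first show that eventually
$$P_n[wXX^\top]\succeq cI. \tag{4}$$
This is trivial if $q=1$. Otherwise, define
$$\Phi(y,x)=x\phi(y/x)+(1-x)\phi\{(1-y)/(1-x)\}.$$
This function is nonnegative, convex in each argument, and zero on the diagonal. As $\varepsilon\downarrow0$, $\Phi(1-\varepsilon,\pi+\varepsilon)$ tends to $\infty$ if $k\ge0$, and to the bound in Assumption 2 if $k<0$. Fix $\varepsilon<(1-\pi)/2$ with $\Phi(1-\varepsilon,\pi+\varepsilon)>K$.

By compactness of the unit sphere, there is $\tau>0$ such that every slab $S=\{|u^\top X|\le\tau\}$ with $|u|=1$ has probability at most $\pi+\varepsilon/2$. Slabs form a Vapnik–Chervonenkis class, so eventually $P_n1_S\le\pi+\varepsilon$ for all of them. If $P_n[w1_S]\ge1-\varepsilon$, then Jensen's inequality gives
$$P_n\phi(w)\ge\Phi(P_n[w1_S],P_n1_S)\ge\Phi(1-\varepsilon,\pi+\varepsilon),$$
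which is eventually impossible. Hence $P_n[w(u^\top X)^2]\ge\varepsilon\tau^2$, proving (4).

Put $z=\max_i|Z_i^\top\gamma|$. If $z>1$, the claimed bound follows from $\beta\in\mathcal C$. If $z\le1$, the mean value theorem gives $m(t,d_\beta)=\kappa d_\beta$ at each observation, with $c\le\kappa\le C$. Multiplying the constraint by $v_1^\top$ yields
$$P_n[w\kappa(X^\top v_1)^2]=-P_n[w\kappa(X^\top v_1)(Z^\top\gamma)].$$
By (4), $|v_1|\le Cz$. Also, eventually $|\gamma|^2\le CP_n(Z^\top\gamma)^2\le Cz^2$. This proves the bound.

Taking $\gamma=0$ shows that eventually $\min_\alpha Q_n(\alpha,0)=0$, so $\mathrm{LR}_n=-2n\min Q_n$. If $\limsup\min Q_n<0$, then $\limsup L_n(\hat\beta)<0=L(\beta^0)$. Uniform convergence on $\mathcal C$ keeps $\hat\beta$ away from $\beta^0$, and the bound keeps $z$ away from zero. $\square$

**Lemma A3** (Trial weights). *Let $w=w(X,Z)$ be bounded and bounded away from zero, with $\mathbb Ew=1$. If $\mathbb E[wXm(t,d_\beta)]=0$, then almost surely*
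$$\limsup_n\min Q_n\le L(\beta)+\mathbb E\phi(w)=\mathbb E\Gamma(d_\beta,w).$$

*Proof.* Consider the strictly convex function
$$\Psi(\alpha')=\mathbb E\big[w\{b(X^\top\alpha'+Z^\top\gamma)-\mu(t)X^\top\alpha'\}\big]. \tag{5}$$
Its gradient is $\mathbb E[wXm(t,d_{(\alpha',\gamma)})]$, so it is minimized at $\alpha$. Its sample version $\Psi_n$ therefore eventually has a minimizer $\alpha_n$, and $\alpha_n\to\alpha$. The equation $\nabla\Psi_n(\alpha_n)=0$ says that $w/P_nw$ is feasible at $(\alpha_n,\gamma)$. The strong law now gives the inequality. The equality follows from $\mathbb ET_n=0$ and the constraint. $\square$

**Lemma A4** (Small perturbations). *For each small $\varepsilon>0$, take a bounded null covariate $Z$, a vector $\gamma$ and a function $\omega(X,Z)$, and put $\zeta=Z^\top\gamma$. Suppose that, with constants independent of $\varepsilon$,*
$$|\zeta|\le C,\quad c\le\omega\le C,\quad \mathbb E\zeta^2+\mathbb E(\omega-1)^2+|\mathbb E\omega-1|\le C\varepsilon,\quad \mathbb E\Gamma(\zeta,\omega)\le-c\varepsilon .$$
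*Then, for all sufficiently small $\varepsilon$, $\limsup_n\min Q_n<0$ almost surely.*

*Proof.* Use $w=\omega/\mathbb E\omega$ in (5). Since $\mathbb E[X\mu'(t)\zeta]=0$,
$$|\nabla\Psi(\theta)|\le C\,\mathbb E\{\zeta^2+|\omega-1||\zeta|\}=O(\varepsilon).$$
On the unit ball about $\theta$, $\Psi$ is strongly convex uniformly in $\varepsilon$. It therefore has a stationary point $\alpha=\theta+O(\varepsilon)$. For $\beta=(\alpha,\gamma)$, we have $d_\beta=\zeta+O(\varepsilon)$ and $w=\omega+O(\varepsilon)$ uniformly. Because the gradient of $\Gamma$ vanishes at $(0,1)$,
$$\mathbb E|\Gamma(d_\beta,w)-\Gamma(\zeta,\omega)|\le C\varepsilon\,\mathbb E(|\zeta|+|\omega-1|+\varepsilon)=O(\varepsilon^{3/2}).$$
Lemma A3 completes the proof. $\square$

## APPENDIX B  PROOF OF THEOREM 1

**(i)** Choose $s\in(s_k,1)$. Since $\mathcal A_k(t)$ is an interval containing zero, $a/s\in\mathcal A_k(t)$ almost surely. Concavity in $a$ gives, for all $d$,
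$$g(t,a,d)\ge s\,g(t,a/s,d)+(1-s)g(t,0,d)\ge(1-s)B(t,d). \tag{6}$$

Choose $R$ with $\mathbb E[WW^\top1\{|W|\le R\}]\succ0$. For $|v|\le1$, eventually
$$P_nB(t,d_\beta)\ge c\,P_n[d_\beta^2\,1\{|W|\le R\}]\ge c|v|^2.$$
By convexity, $P_nB(t,d_\beta)\ge c|v|$ for $|v|\ge1$. Lemma A1 then gives, for all $\beta$,
$$Q_n(\beta)\ge c\min(|v|^2,|v|)-|T_n||v|. \tag{7}$$
Thus eventually $|v|\le C|T_n|$ throughout $\{Q_n\le0\}$. Also,
$$0\le\mathrm{LR}_n\le-2nQ_n(\hat\beta)\le Cn|T_n|^2=O_p(1).$$

**(ii)** Since $s_k>1$, with positive probability $g(t,a,d)<0$ for some $d$. By upper semicontinuity, $d$ may be taken rational. Hence there are a number $d_0$ and an event $U$ determined by $X$ such that
$$\mathbb E[1_U\,g(t,a,d_0)]<0. \tag{8}$$

Let $w_0(X)$ be the unique minimizer of $\Gamma(d_0,\cdot)$ on $[1/R,R]$. As $R\to\infty$, $\Gamma(d_0,w_0)$ decreases to $g(t,a,d_0)$, and it is at most the bounded function $\Gamma(d_0,1)$. By monotone convergence, we can fix $R$ with $\mathbb E[1_U\Gamma(d_0,w_0)]<0$.

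Let $\xi\sim\mathrm{Bernoulli}(\varepsilon)$ be independent of $(X,Y)$, and set
$$Z=1_U(\xi-\varepsilon),\qquad\gamma=d_0,\qquad\omega=1+1_U\,\xi\,(w_0-1).$$
Then $Z$ is a null covariate, and
$$\begin{aligned}\mathbb E\Gamma(\zeta,\omega)&=\varepsilon\,\mathbb E[1_U\Gamma((1-\varepsilon)d_0,w_0)]+(1-\varepsilon)\,\mathbb E[1_U\Gamma(-\varepsilon d_0,1)]\\&=\varepsilon\,\mathbb E[1_U\Gamma(d_0,w_0)]+O(\varepsilon^2).\end{aligned}$$
The other hypotheses of Lemma A4 are immediate. Lemmas A4 and A2 give the result. $\square$

## APPENDIX C  PROOF OF THEOREM 2

By Lemma A2, it suffices in each case to show that $\limsup\min Q_n<0$ almost surely.

**(a)** Choose $u$ with $u^\top Mu<0$. Take $\gamma=\sqrt\varepsilon\,u$ and $\omega=1-a\mu'(t)\zeta$. Then $\mathbb E\omega=1$, and (2) gives $\mathbb E\Gamma(\zeta,\omega)=\frac\varepsilon2u^\top Mu+O(\varepsilon^{3/2})$. Apply Lemma A4.

**(b)** Condition (8) holds with $U$ the whole sample space, so the construction in Appendix B applies.

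**(c)** Here $\mu'$ is bounded, by Assumption 1. Let $U=\{1+(k+1)a\,m(t,d_0)<0\}$. Choose $z_j$ with $|z_j|\to\infty$ such that $F_j=U\cap\{z_j\le Z\le z_j+1\}$ has positive probability. Then $\mathbb P(F_j)\to0$. For a fixed small $\varepsilon$, set
$$\gamma_j=d_0/z_j,\qquad w_j=1-\varepsilon+\varepsilon1_{F_j}/\mathbb P(F_j).$$
By independence and dominated convergence, the corresponding functions (5) converge pointwise to
$$(1-\varepsilon)\,\mathbb E\{b(X^\top\alpha')-\mu(t)X^\top\alpha'\}+\varepsilon\,\mathbb E\{b(X^\top\alpha'+d_0)-\mu(t)X^\top\alpha'\mid U\}.$$
By the implicit function theorem, this strictly convex limit has the minimizer
$$\alpha_\varepsilon=\theta-\varepsilon J^{-1}\mathbb E[Xm(t,d_0)\mid U]+O(\varepsilon^2).$$
So the functions (5) have minimizers $\alpha_j$ for large $j$, and $\alpha_j\to\alpha_\varepsilon$.

Now $\nabla_\alpha L(\beta^0)=-J\lambda$, and $\phi(w)/w\to1/(k+1)$ as $w\to\infty$. Therefore
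$$\begin{aligned}\lim_j\{L(\alpha_j,\gamma_j)+\mathbb E\phi(w_j)\}&=L(\alpha_\varepsilon,0)+\phi(1-\varepsilon)+\frac{\varepsilon}{k+1}\\&=\varepsilon\,\mathbb E\Big[a\,m(t,d_0)+\frac1{k+1}\,\Big|\,U\Big]+O(\varepsilon^2).\end{aligned}$$
This is negative for small $\varepsilon$. Apply Lemma A3 with one large $j$. $\square$

## APPENDIX D  PROOF OF THEOREM 3

Letting $d\to0$ in (6) gives $h\ge(1-s)\mu'(t)$, so $M\succ0$. The vector $S_n$ is the $Z$-block of $T_n$, and its limit follows from the central limit theorem.

**Shared coefficients.** Take any random sequence $\beta$ with $Q_n(\beta)\le0$. Let $w$ be its optimal weights and $D=P_n\phi(w)$. By (7), $|v|=O_p(n^{-1/2})$. The $Z$-block of $\nabla L_n(\beta^0)$ has mean zero, so convexity gives
$$D\le-L_n(\beta)\le-\nabla L_n(\beta^0)^\top v=O_p(1)|v_1|+O_p(n^{-1}). \tag{9}$$
In particular, $D=o_p(1)$. Since $\phi(w)\ge c\min\{(w-1)^2,|w-1|\}$, we have $P_n|w-1|\le C(\sqrt D+D)$.

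Write the constraint as
$$0=P_n[\mu'(t)XW^\top]v+P_n[X\{m-\mu'(t)d_\beta\}]+P_n[(w-1)Xm].$$
Using $P_n[\mu'(t)XZ^\top]=O_p(n^{-1/2})$, we obtain $|v_1|=O_p(1)|v|(n^{-1/2}+\sqrt D)$. Substituting in (9) gives $D\le O_p(n^{-1/2})\sqrt D+O_p(n^{-1})$, so $D=O_p(n^{-1})$. Hence
$$|v_1|=O_p(n^{-1/2})|v|.$$
Applied to $\hat\beta$, this gives $\hat\alpha-\theta=O_p(n^{-1})$. Applied to the minimizer under $\gamma=0$, it gives $\min_\alpha Q_n(\alpha,0)=0$ with probability tending to one.

**Lower bound.** Let $G_n(\gamma)=\frac12\gamma^\top M\gamma-S_n^\top\gamma$. Lemma A1 and (2) give $Q_n(\hat\beta)\ge G_n(\hat\gamma)+o_p(n^{-1})$.

**Upper bound.** Put $\gamma_n=M^{-1}S_n$, $\zeta=Z^\top\gamma_n$ and $\omega=1-a\mu'(t)\zeta$. Since $\mathbb E(Z\mid X)=0$, both $P_n\omega-1$ and $P_n[\omega Xm(t,\zeta)]$ are $O_p(n^{-1})$. Local strong convexity of $\Psi_n$ gives $\alpha_n=\theta+O_p(n^{-1})$ such that $\omega/P_n\omega$ is feasible at $(\alpha_n,\gamma_n)$, with probability tending to one. By (3) and (2),
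$$Q_n(\hat\beta)\le G_n(\gamma_n)+o_p(n^{-1}).$$

The two bounds give
$$\tfrac12(\hat\gamma-\gamma_n)^\top M(\hat\gamma-\gamma_n)=G_n(\hat\gamma)-G_n(\gamma_n)=o_p(n^{-1})$$
and $Q_n(\hat\beta)=-\frac12S_n^\top M^{-1}S_n+o_p(n^{-1})$. These are the remaining claims. $\square$

## APPENDIX E  PROOFS OF COROLLARY 1 AND THEOREM 4

The inclusion in Theorem 4 follows from (2). We next compute the safe sets in the three standard models.

**Linear model.** Here $a=X^\top(\alpha^\star-\theta)$, $h=1-a^2$, and $\Gamma=\frac12d^2+(w-1)ad+\phi(w)$. Minimizing over $d$ shows that $a\in\mathcal A_k(t)$ if and only if, for all positive $w\ne1$,
$$a^2\le\frac{2\phi(w)}{(w-1)^2}=2\int_0^1(1-y)\{1+y(w-1)\}^{-k-2}\,dy .$$
For $k\le-2$, the right side is nondecreasing in $w$, with infimum $2\phi(0)=2/|k|$. For $k>-2$, it tends to zero as $w\to\infty$. This gives rows 1 and 2, and equality in Theorem 4 at $k=-2$.

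In row 2, choose a sign $\sigma$ such that the event $U=\{\sigma a>0\}$ has $c_0=\mathbb E[|a|1_U]>0$. Take $w=w_0>1$ on $U$ and $w=1$ elsewhere, and put $d_0=-\sigma c_0(w_0-1)$. Then
$$\mathbb Eg(t,a,d_0)\le\phi(w_0)-\tfrac12c_0^2(w_0-1)^2,$$
which is negative for large $w_0$. The proviso of Theorem 2(c) holds for $k>-1$ because $m(t,d)=d$ is unbounded in both directions.

**Logistic model.** Here $\tilde\mu=p+ap(1-p)$, $h=\tilde\mu(1-\tilde\mu)$, and
$$B-a\mu'd=\log(1-p+pe^d)-\tilde\mu d,\qquad 1+a\,m=\frac{1-\tilde\mu+\tilde\mu e^d}{1-p+pe^d}.$$
For $k=0$, $\chi(y)=\log(1+y)$, with value $-\infty$ for $y\le-1$. With the same convention,
$$g(t,a,d)=\log(1-\tilde\mu+\tilde\mu e^d)-\tilde\mu d .$$
If $\tilde\mu\in[0,1]$, this is nonnegative by Jensen's inequality. Hence
$$\mathcal A_0(t)=\{h\ge0\}=[-1/(1-p),\,1/p].$$
This gives row 3, and the inclusion in Theorem 4 gives $s_k\ge s_0$.

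If $s_0>1$, then $\tilde\mu<0$ or $\tilde\mu>1$ with positive probability. For a large $d_0$ of the appropriate sign, $1+a\,m(t,d_0)<0$ and $g=-\infty$ with positive probability. Since $g(t,a,d_0)$ is bounded above, both provisos of Theorem 2 hold.

For the limit in row 4, let $\psi=\min(d^2,|d|)$. For $t$ in a compact set,
$$B\ge c\psi,\qquad |m-\mu'd|\le C\psi,\qquad m^2\le C\psi.$$
Also $|m|\le1$, and $\chi(y)\ge y-y^2$ near zero. Thus $g\ge(c-C|a|-Ca^2)\psi\ge0$ for small $|a|$. As $\theta\to\alpha^\star$, $a\to0$ uniformly, so $s_k\to0$.

**Poisson model.** Here
$$\Gamma=(1+wa)e^t(e^d-1)-(1+a)e^td+\phi(w).$$
If $a<0$ and $w>1/|a|$, this tends to $-\infty$ as $d\to\infty$. So $\mathcal A_k(t)\subseteq[0,\infty)$, which gives row 5. Now take $w=w_0$ on $\{a<0\}$ and $w=1$ elsewhere, with $w_0$ so large that $\mathbb E[(1+wa)e^t]<0$. Then $\mathbb Eg\le\mathbb E\Gamma\to-\infty$ as $d\to\infty$. This proves Corollary 1.

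**Sufficiency in Theorem 4.** Replacing $b(t)$ by $b(c_1t+c_2)+c_3t+c_4$, with $c_1\neq0$, replaces $g(t,a,d)$ by $g(c_1t+c_2,c_1a,c_1d)$. Equality in Theorem 4 therefore extends from the linear model with $k=-2$ and the logistic model with $k=0$ to all Gaussian and all two-point families.

**Necessity in Theorem 4.** Let $V$ be the variance function, defined by $\mu'=V(\mu)$, and put $\nu=aV$. Then $h=V+\nu V'-\nu^2$ has two distinct real roots in $\nu$.

Suppose equality holds for all $t$. At either root, $g(t,a,\cdot)$ is nonnegative and vanishes at zero together with its first two derivatives. Its third derivative must then vanish there as well. By the chain rule,
$$\begin{aligned}\partial_d^3g(t,a,0)&=\mu''+a\mu'''-3a^2\mu'\mu''+(k+2)a^3\mu'^3\\&=VV'+\nu(V'^2+VV'')-3\nu^2V'+(k+2)\nu^3 .\end{aligned}$$
At a root, $\nu^2=V+\nu V'$ and $\nu^3=VV'+\nu(V+V'^2)$. The third derivative becomes
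$$kVV'+\nu\{kV'^2+V(V''+k+2)\}.$$
This is affine in $\nu$ and vanishes at two points. Hence $kV'\equiv0$ and $V''\equiv-(k+2)$.

If $k\neq0$, then $V$ is constant, so the family is Gaussian and $k=-2$. If $k=0$, then $V(\mu)=(\mu-y_1)(y_2-\mu)$ for some $y_1<y_2$. Solving $\mu'=V(\mu)$ gives $b(t)=\log(c_1e^{y_1t}+c_2e^{y_2t})$ with $c_1,c_2>0$, which is the cumulant function of a two-point family. $\square$

## APPENDIX F  PROOFS OF PROPOSITIONS 1 AND 2

**Proposition 1.** In the linear model, $m(t,d_\beta)=W^\top v$. Hence $D_n(\beta^0+xv)=D_n(\beta^0+v)$ for every real $x\ne0$. With $\hat v=\hat\beta-\beta^0$, the quadratic $x\mapsto L_n(\beta^0+x\hat v)$ is therefore stationary at $x=1$. Since $\nabla L_n(\beta)=(P_nWW^\top)(\beta-\hat\beta_I)$, this is the first identity. The second follows because $\hat\beta$ is eventually bounded, $\hat\beta_I\to\beta^\star$, and $\mathbb EXZ^\top=0$. $\square$

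**Proposition 2.** Let $\tilde Z=Z-P_nZ$ and $\|\gamma\|_n^2=P_n(\tilde Z^\top\gamma)^2$. Put $\hat\Delta=P_nY-\theta$ and $x=P_nd_\beta$. Up to a constant,
$$L_n=\tfrac12(x-\hat\Delta)^2+\tfrac12\|\gamma-\hat\gamma_I\|_n^2 .$$
The penalty is $\frac12P_n(w-1)^2$, and the constraint is $x=-P_n[(w-1)\tilde Z^\top\gamma]$.

First drop the requirement $w\ge0$, and write $y=\|\gamma\|_n$. For $y>0$, Cauchy–Schwarz shows that the least penalty is $x^2/(2y^2)$, attained at $w=1-x\tilde Z^\top\gamma/y^2$. For $y=0$, feasibility forces $x=0$. In both cases the optimal $x$ is $\hat\Delta y^2/(1+y^2)$, leaving the objective
$$\frac{\hat\Delta^2}{2(1+y^2)}+\frac12\|\gamma-\hat\gamma_I\|_n^2 .$$
Almost surely $\hat\gamma_I\neq0$. The unique minimizer is then $\gamma=y\hat\gamma_I/\|\hat\gamma_I\|_n$, where $y>0$ solves
$$y\Big\{1-\frac{\hat\Delta^2}{(1+y^2)^2}\Big\}=\|\hat\gamma_I\|_n. \tag{10}$$
The root is unique because the left side is strictly increasing wherever it is positive.

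The braces in (10) are positive, $|\hat\Delta|\to\rho$, and $\hat\gamma_I\to0$. It follows that $y\to\sqrt{(\rho-1)_+}$. Consequently,
$$\limsup_n\max_i|w_i-1|\le R\lim_n\frac{|\hat\Delta|y}{1+y^2}=R\sqrt{(\rho-1)_+}<1 .$$
The weights are eventually positive, so the relaxed solution is $\hat\beta$.

Finally, $\sqrt n\,\hat\gamma_I\xrightarrow{d}N$. The cases $\rho<1$ and $\rho>1$ follow from (10) and the limit of $y$. If $\rho=1$, then $\hat\Delta^2=1+O_p(n^{-1/2})$ and $y\to0$. Equation (10) becomes $2y^3\{1+o_p(1)\}=\|\hat\gamma_I\|_n+o_p(n^{-1/2})$, which gives the remaining limit. $\square$
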